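# Zero-Sum versus Reference Formulations of Log-Contrast Regression: Sharp Limits on the Gain in Worst-Case Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse log-contrast model can be fitted by penalizing all $p$ components under a zero-sum constraint, or by running an ordinary (group) lasso on the log-ratios to a reference component. For functional compositions with $k$ basis functions, Sun et al. (2018) argued from an upper bound that the constrained estimator can match the best reference. We compare the risks themselves, namely the in-sample prediction risks on a fixed design, maximized over coefficients with at most $s$ active components of any size. Under their restricted eigenvalue condition, the constrained estimator tracks the *worst* reference: at every common penalty level, the risk of the worst reference at sparsity $s$ lies between the constrained risks at sparsities $s$ and $s+1$. For $k=1$, with optimal deterministic tuning and no condition on the design, every reference has at most four times the constrained risk at sparsity $s+2$, and the constant four is optimal. For $k\ge2$ no such constant exists. With Gaussian noise, we construct designs on which the constrained estimator has risk $O(\sigma^2s\log p/n)$ while every reference is inconsistent at $s=2$. The opposite separation occurs for every $k\ge1$.

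## 1 Introduction

Sequencing studies of the microbiome record relative abundances, so a regression of a health outcome on such data has to be built from ratios. The log-contrast model of Aitchison and Bacon-Shone (1984) can be written in two ways. One divides every component by a reference. The other keeps all the log-abundances and requires their coefficients to sum to zero. Least squares does not distinguish the two forms, but a sparsity penalty does, and an analyst with many taxa must choose between them.

The symmetric form has received most of the theoretical attention. Lin et al. (2014) introduced the zero-sum lasso, and Shi et al. (2016) extended it to subcompositions. Bates and Tibshirani (2019) showed that it is equivalent to the lasso on all pairwise log-ratios. The use of a single well-chosen reference also has advocates (Greenacre et al., 2021). In a study of preterm infants, Sun et al. (2018) extended the model to compositional trajectories, which leads to a constrained group lasso, and asked whether the constraint is beneficial. Their error bound involves a minimum over the references. They interpreted it as showing that the constrained estimator can do as well as the best reference, under a condition that may be weaker. In the related setting of stratified regression, Ollier and Viallon (2017) proved that a reference-free lasso recovers the support under nearly the conditions needed with an optimal reference.

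Upper bounds alone cannot rank two estimators. Bellec (2018) and van de Geer (2018) gave lower bounds for the lasso in terms of compatibility constants, and Dalalyan et al. (2017) and Zhang et al. (2017) constructed designs that force a slow rate on it. Oymak and Hassibi (2016) found the exact worst-case risk of a convex denoiser, and their formula is our starting point. We know of no result that compares the risks of the two log-contrast formulations on the same arbitrary design.

We give such a comparison and determine how large the benefit of the constraint can be. The answer depends on whether each component has one coefficient or several, so it separates ordinary from functional compositions. Section 2 defines the estimators and their worst-case prediction risks. Section 3 presents an interlacing inequality under a null space condition, and a sharp factor of four that holds for ordinary compositions on every design. Section 4 shows that this factor becomes unbounded for functional compositions, and that the constraint can also do unbounded harm. Section 5 concludes. The proofs are in the Supplemental Materials.

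## 2 Problem Setup

Let $x_i(t)$, $i=1,\dots,n$, be trajectories of $p$-part compositions. Let $\Phi(t)\in\mathbb R^k$ be a basis with positive definite Gram matrix $J_\Phi=\int\Phi\Phi^{\rm T}dt$, and let $Z_j\in\mathbb R^{n\times k}$ have $i$th row $\int\log x_{ij}(t)\,\Phi(t)^{\rm T}dt$. As in the theory of Sun et al. (2018), we omit the intercept and the control variables and consider

$$
y=Z\beta^*+\varepsilon,\qquad Z=[Z_1,\dots,Z_p],\qquad \beta^*\in\mathcal H=\Big\{\beta\in(\mathbb R^k)^p:\sum_j\beta_j=0\Big\}.
$$

Ordinary compositional regression is the case $k=1$. Write $\mathcal H_s$ for the members of $\mathcal H$ with at most $s$ nonzero blocks. The noise has mean zero and finite second moment, and its law does not depend on $\beta^*$. By Gaussian noise we mean $\varepsilon\sim N(0,\sigma^2I_n)$.

Adding a common matrix to all the $Z_j$ has no effect on $\mathcal H$. Up to such a shift, every matrix $Z$ arises from compositional trajectories: take $x_{ij}(t)$ proportional to $\exp\{(Z_j)_{i\cdot}J_\Phi^{-1}\Phi(t)\}$.

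For $r=0,1,\dots,p$ and $\lambda\ge0$, define

$$
\widehat\beta^{(r)}\in\arg\min_{\beta\in\mathcal H}\Big\{\frac1{2n}\|y-Z\beta\|^2+\lambda\,\Omega_r(\beta)\Big\},\qquad \Omega_r(\beta)=\sum_{1\le j\le p,\ j\ne r}\|\beta_j\|.
$$

The index $r=0$ gives the *constrained estimator*. An index $r\ge1$ gives the group lasso on the log-ratio blocks $Z_j-Z_r$. This is the baseline method of Sun et al. (2018), and we call it *reference $r$*.

The fitted values are unique, so we may define

$$
L_r(\beta^*,\lambda)=\frac1n\|Z(\widehat\beta^{(r)}-\beta^*)\|^2,\qquad
R_r(s,\lambda)=\sup_{\beta^*\in\mathcal H_s}\mathbb E\,L_r(\beta^*,\lambda),\qquad
R_r(s)=\inf_{\lambda\ge0}R_r(s,\lambda).
$$

The expectation is over the noise, with the design held fixed.

## 3 Theoretical Comparison

### 3.1 Designs with a Null Space Property

**Assumption 1 (Null Space Condition).** If $\beta\in\mathcal H_{s+1}$, $\gamma\in\mathcal H$ and $Z\gamma=Z\beta$, then $\Omega_0(\gamma)\ge\Omega_0(\beta)$.

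This holds whenever $Z$ is injective on $\mathcal H$. It is also necessary for the constrained method to recover all of $\mathcal H_{s+1}$ from noiseless data. Sun et al. (2018) assume instead that, for some $\kappa>0$, all $\Delta\in\mathcal H$ and all $|\mathcal J|\le s$,

$$
\sum_{j\notin\mathcal J}\|\Delta_j\|+\min_j\|\Delta_j\|\le3\sum_{j\in\mathcal J}\|\Delta_j\|
\quad\Longrightarrow\quad
\|Z\Delta\|\ge\kappa\sqrt n\,\|\Delta_{\mathcal J}\|. \tag{1}
$$

**Theorem 1 (Interlacing).** *Let $k\ge1$ and $2\le s<p$. Condition (1) implies Assumption 1. Under Assumption 1, for every $\lambda\ge0$,*

$$
R_0(s,\lambda)\ \le\ \max_{1\le r\le p}R_r(s,\lambda)\ \le\ R_0(s+1,\lambda),
$$

*and at most $s$ references satisfy $R_r(s,\lambda)<R_0(s,\lambda)$. When each estimator is tuned separately, $R_r(s)\le R_0(s+1)$ for all references, and $R_r(s)\ge R_0(s)$ for all but at most $2s$ of them.*

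In this setting the constrained estimator is at least as good as most references. Its advantage over even the worst reference, however, is at most the cost of one more active component. No multiplicative constant and no factor $1/\kappa$ is lost. In particular, any bound on $R_0(s+1,\lambda)$ holds verbatim for every reference at sparsity $s$.

The reason is that the reference is unpenalized. Its optimality condition is the average of those of two penalized coefficients that point in opposite directions.

### 3.2 Arbitrary Designs

Good prediction does not require Assumption 1, since the coefficients need not be identifiable. For ordinary compositions, the assumption can be removed at the price of a constant, which we determine exactly.

**Theorem 2 (Factor Four).** *Let $k=1$ and $s\ge2$.*

*(i) For every design, every reference $r$ and every $\lambda\ge0$,*

$$
R_r(s,2\lambda)\le4R_0(s+2,\lambda).\qquad\text{In particular,}\quad R_r(s)\le4R_0(s+2).
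$$

*(ii) Let the noise be Gaussian, $p=2n$ and $Z=\sqrt n\,[I_n,-I_n]$. For fixed $s$,*

$$
\liminf_{n\to\infty}\ \min_{1\le r\le p}\frac{R_r(s)}{R_0(s+2)}\ \ge\ \frac{4s}{s+2}.
$$

*Hence no constant smaller than four is valid for all $s$, even for the best reference.*

Suppose the zero-sum lasso attains some prediction rate uniformly over $\mathcal H_{s+2}$. By part (i), the lasso on log-ratios attains that rate over $\mathcal H_s$, however the reference is chosen and however correlated the taxa are.

## 4 Examples

We now ask whether Theorem 2 extends to $k\ge2$, whether it has a converse, and how good the exceptional references in Theorem 1 can be. Throughout this section the noise is Gaussian, $m\ge2$ is an integer, and $c_0,C_0$ are positive absolute constants. We write $X=Z/\sqrt n$, and $q_0,q_1,\dots$ denote orthonormal vectors in $\mathbb R^n$.

We say that estimator $r$ *attains the fast rate* if

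$$
R_r(s)\le C_0\,\frac{\sigma^2s\log p}{n}\qquad\text{for all }s\ge2. \tag{2}
$$

We say that it *breaks down* if, for every $A>0$, there is a $\beta^*\in\mathcal H_2$ whose two nonzero blocks have norm $A$ and for which

$$
\mathbb E\inf_{\lambda\ge0}L_r(\beta^*,\lambda)\ \ge\ c_0\min\Big\{\frac{A^2}{p},\ \frac{\sigma^2p}{n}\Big\}. \tag{3}
$$

The infimum in (3) is inside the expectation, so the bound covers cross-validation and every other data-driven choice of $\lambda$. It also applies to bounded signals. With $A=\sigma=1$ and $p\asymp\sqrt n$, it is of order $n^{-1/2}$, against $(\log n)/n$ in (2).

### 4.1 Functional Compositions

Let $k=2$, $p=3m$ and $n\ge2m$. Identify $\mathbb R^2$ with $\mathbb C$, and a $2m$-dimensional subspace of $\mathbb R^n$ with $\mathbb C^m$. With $\omega=e^{2\pi\mathrm i/3}$, define the real-linear maps

$$
B_az=\tfrac45z+\omega^a\bar z,\qquad a=0,1,2.
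$$

Index the components by pairs $(j,a)$ with $1\le j\le m$. The block $X_{ja}$ sends $z\in\mathbb C$ to the vector with $j$th coordinate $B_az$ and all other coordinates zero.

**Theorem 3 (Unbounded Gain).** *On this design the constrained estimator attains the fast rate. Every reference $r$ breaks down and has $R_r(2)\ge\sigma^2m/(2n)$. The same holds for any $k>2$ after appending zero columns to the blocks.*

When $n=2m$, every reference has risk at least $\sigma^2/4$, and the constraint gains a factor of order at least $n/\log n$. This is the largest possible gain up to the logarithm. Indeed, with Gaussian noise all the risks $R_r(s)$, $s\ge2$, lie in $[\sigma^2/n,\sigma^2]$ on every design with $Z\mathcal H\ne\{0\}$ (Section A.1).

The construction is geometric. The correlations of the residual with the components form $m$ equilateral triangles in the plane, and the penalty confines them to a disc. An inactive triple can absorb noise in every direction only if the disc contains a neighborhood of the origin. The constrained estimator uses the smallest enclosing disc, which always contains such a neighborhood in this design. A reference centers the disc at one vertex, and that disc can miss the origin.

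### 4.2 Paired Components

Let $k=1$, $p=2m$ and $n\ge m+1$, and take the columns of $X$ to be $q_j+q_0$ and $q_j-q_0$ for $j=1,\dots,m$. This describes $m$ pairs of taxa whose within-pair log-ratios are driven by one common factor.

**Theorem 4 (Unbounded Loss).** *On this design every reference attains the fast rate. The constrained estimator breaks down, and $R_0(2)=\sigma^2m/n$, which is exactly the risk of unpenalized least squares. The same holds for any $k>1$ after appending zero columns to the blocks.*

Thus Theorem 2 has no converse. For ordinary compositions, the constraint gains at most a factor of four, up to the shift in sparsity, and it can lose a factor of order $n/\log n$ to all references at once.

### 4.3 A Stable Reference

For large $m$, Theorem 1 forces the two preceding designs to violate Assumption 1. A loss to the *best* reference occurs even at full rank, and also in a standard logistic-normal model.

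**Theorem 5 (Stable Reference).** *Let $k=1$.*

*(i) Let $p=m+1$, $n\ge m$, $X_j=q_j$ for $j\le m$, and $X_p=0$. Then (1) holds for every $s$ with $\kappa^2=1/p$, and reference $p$ attains the fast rate. The constrained estimator breaks down, and $R_0(2)\ge\sigma^2m/(2n)$.*

*(ii) Let the entries of $Z_j-Z_p$, $j<p$, be independent standard normal variables. Suppose $p\ge3n$ and $2\le s\le c_0n/\log p$. With probability at least $1-C_0e^{-c_0n}$ over the design,*

$$
R_p(s)\le C_0\,\frac{\sigma^2s\log p}{n}\qquad\text{and}\qquad R_0(2)\ge\Big(1-\frac1n\Big)\sigma^2.
$$

These results do not contradict the error bound of Sun et al. (2018). In part (i) with $s=2$, their bound $16\lambda^2s/\kappa^2$ is of order $\sigma^2p\log p/n$, so it is accurate up to a logarithm. The design seen by reference $p$ is orthonormal and has restricted eigenvalue one. Hence the constant $\kappa$ in their bound cannot be replaced by that of the best reference, and condition (1) does not ensure that the constrained estimator matches that reference.

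## 5 Discussion

Under the null space condition, the zero-sum formulation performs in the worst case like a typical reference, and it gives up whatever an exceptional reference has to offer. Without that condition, an unbounded gain is possible precisely when $k\ge2$, once we allow a shift of two in the sparsity.

Theorems 1 and 2 concern deterministic tuning and a supremum over signals of unrestricted size. They do not rank the estimators at a particular signal, and they do not address coefficient estimation, variable selection or out-of-sample error. We have also not determined whether the shift from $s$ to $s+2$ in Theorem 2 can be reduced.

# Supplemental Materials

## A Proofs

### A.1 Preliminaries

Put $X=Z/\sqrt n$, $V=X\mathcal H$ and $\tau=\sigma/\sqrt n$. Let $P_V$ be the orthogonal projection onto $V$, and let $\xi=P_V\varepsilon/\sqrt n$. The function

$$
f_r(\mu)=\min\{\Omega_r(\gamma):\gamma\in\mathcal H,\ X\gamma=\mu\}
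$$

is a norm on $V$. Call $\gamma\in\mathcal H$ *$r$-minimal* if $\Omega_r(\gamma)=f_r(X\gamma)$. Let $K_r\subset V$ be the dual unit ball, and let

$$
F_r(\mu)=\partial f_r(\mu)=\arg\max_{u\in K_r}\langle u,\mu\rangle .
$$

Write $v_j(u)=X_j^{\rm T}u$. A vector $u\in V$ belongs to $K_r$ exactly when

$$
\|v_j(u)-c\|\le1\quad\text{for all }j, \tag{4}
$$

where the *center* $c$ is $v_r(u)$ if $r\ge1$, and may be any vector of $\mathbb R^k$ if $r=0$. For $r\ge1$, this holds because the blocks $\beta_j$, $j\ne r$, are free coordinates on $\mathcal H$. For $r=0$, it follows from the Hahn–Banach theorem, since the linear extensions of $\beta\mapsto\langle u,X\beta\rangle$ from $\mathcal H$ to $(\mathbb R^k)^p$ are the maps $\beta\mapsto\sum_j\langle v_j(u)-c,\beta_j\rangle$.

For $u\in K_r$ with center $c$, and for $\gamma\in\mathcal H$,

$$
\sum_{j\ne r}\langle v_j(u)-c,\gamma_j\rangle=\langle u,X\gamma\rangle\le f_r(X\gamma)\le\Omega_r(\gamma).
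$$

Therefore

$$
\gamma\text{ is $r$-minimal and }u\in F_r(X\gamma)
\iff
v_j(u)-c=\frac{\gamma_j}{\|\gamma_j\|}\ \text{ for all }j\ne r\text{ with }\gamma_j\ne0. \tag{5}
$$

Let $\mu=X\beta^*$, $\widehat\mu=X\widehat\beta^{(r)}$ and $d=\widehat\mu-\mu$, so that $L_r=\|d\|^2$. The fit $\widehat\mu$ minimizes $\frac12\|\mu+\xi-\nu\|^2+\lambda f_r(\nu)$ over $\nu\in V$. Hence

$$
d=\xi-\lambda\widehat u\quad\text{for some }\widehat u\in F_r(\widehat\mu). \tag{6}
$$

For a nonempty compact convex set $F\subset V$, put

$$
D_\lambda(F)=\{\mathbb E\operatorname{dist}^2(\xi,\lambda F)\}^{1/2}.
$$

The following formula is due to Oymak and Hassibi (2016), who state it for Gaussian noise. We include a proof that covers our noise assumptions.

**Lemma 1.** *For $\beta\in\mathcal H$, $\sup_{t>0}\mathbb E L_r(t\beta,\lambda)=D_\lambda(F_r(X\beta))^2$. Hence $R_r(s,\lambda)=\sup_{\mu\in X\mathcal H_s}D_\lambda(F_r(\mu))^2$.*

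*Proof.* Let $\mu=X\beta$, and let $d_t,\widehat u_t$ be as in (6) for the signal $t\mu$. For $u\in F_r(\mu)=F_r(t\mu)$, monotonicity of the subdifferential gives $\langle\widehat u_t-u,d_t\rangle\ge0$. Thus $\|d_t\|^2\le\langle\xi-\lambda u,d_t\rangle$, and so $\|d_t\|\le\operatorname{dist}(\xi,\lambda F_r(\mu))$.

In particular, $d_t$ is bounded in $t$. Since $\widehat u_t\in F_r(\mu+d_t/t)\subset K_r$, every limit point of $\widehat u_t$ as $t\to\infty$ lies in $F_r(\mu)$. It follows that $\|d_t\|\to\operatorname{dist}(\xi,\lambda F_r(\mu))$. Dominated convergence finishes the proof. ∎

**Lemma 2.** *Let $F,F',G\subset V$ be nonempty, compact and convex.*

*(a) If $tF+(1-t)F'\subset G$ for some $t\in[0,1]$, then $D_\lambda(G)\le\max\{D_\lambda(F),D_\lambda(F')\}$.*

*(b) $D_\lambda(F)$ is convex in $\lambda\ge0$, and $D_{a\lambda}(F)\le aD_\lambda(F)$ for $a\ge1$.*

*(c) If the noise is Gaussian and $F$ lies in an affine space of dimension $\ell$, then $D_\lambda(F)^2\ge\tau^2(\dim V-\ell)$.*

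*Proof.* For (a), take the corresponding convex combination of the points of $\lambda F$ and $\lambda F'$ nearest to $\xi$, and use the triangle inequality in $L^2$. The same argument gives convexity in (b), because $t\lambda F+(1-t)\lambda'F=\{t\lambda+(1-t)\lambda'\}F$.

Next, let $\lambda u(\xi)$, with $u(\xi)\in F$, be the point of $\lambda F$ nearest to $\xi$, and put $\bar u=\mathbb Eu(\xi)\in F$. Since $\mathbb E\xi=0$, we have $\lambda\|\bar u\|\le D_\lambda(F)$. The point $\lambda u(\xi)+(a-1)\lambda\bar u$ belongs to $a\lambda F$, and its $L^2$ distance from $\xi$ is at most $aD_\lambda(F)$.

For (c), project onto the directions in $V$ orthogonal to the affine space. ∎

If $\mu\ne0$, then $F_r(\mu)$ lies in a hyperplane of $V$. With Gaussian noise and $V\ne\{0\}$, part (c) therefore gives $R_r(s)\ge\tau^2$ for $s\ge2$. Taking $\lambda=0$ gives $R_r(s)\le\tau^2\dim V\le\sigma^2$.

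The last lemma is the usual soft-thresholding calculation.

**Lemma 3.** *Let the noise be Gaussian. Suppose $V$ lies in a subspace of $\mathbb R^n$ identified isometrically with $\mathbb R^N$ or $\mathbb C^N$, where $N\le p$. Let $b>0$ and $T\subset\{1,\dots,N\}$, and fix numbers $u_j$, $j\in T$, with $|u_j|\le1$. Suppose that $P_Vu'\in F$ whenever $u'_j=u_j$ on $T$ and $|u'_j|\le b$ off $T$. Then, for $\lambda=b^{-1}\tau\sqrt{2\log p}$,*

$$
D_\lambda(F)^2\le|T|(2\tau^2+\lambda^2)+2\tau^2 .
$$

*Proof.* Let $\eta_j$ be the coordinates of the projection of $\varepsilon/\sqrt n$ onto the subspace. For $j\notin T$, choose $u_j'$ nearest to $\eta_j/\lambda$ subject to $|u_j'|\le b$. Then

$$
\operatorname{dist}^2(\xi,\lambda F)\le\sum_{j\in T}|\eta_j-\lambda u_j|^2+\sum_{j\notin T}(|\eta_j|-\lambda b)_+^2 .
$$

Each term of the first sum has mean at most $2\tau^2+\lambda^2$. Since $\mathbb P(|\eta_j|>\tau x)\le e^{-x^2/2}$, each term of the second has mean at most $2\tau^2e^{-\lambda^2b^2/(2\tau^2)}=2\tau^2/p$. ∎

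To prove (3), we shall establish bounds of the form

$$
\inf_{\lambda\ge0}L_r(\beta^*,\lambda)\ge\min\{c_1A^2/m,\ \tau^2W\}. \tag{7}
$$

Here $c_1>0$ is an absolute constant, and $W$ is distributed either as $\chi^2_{m-1}$ or as $\sum_{j=1}^m\min(g_j,0)^2$ with independent standard normal $g_j$. In both cases $\mathbb EW\ge m/2$ and $\mathbb EW^2\le6(\mathbb EW)^2$. The Paley–Zygmund inequality gives $\mathbb P(W\ge m/4)\ge1/24$. Since $m\le p\le3m$ in these examples, (7) implies (3). Letting $A\to\infty$ in (7) also gives $R_r(2)\ge\tau^2m/2$.

### A.2 Proof of Theorem 1

*Condition (1) implies Assumption 1.* Suppose that $\beta\in\mathcal H_{s+1}$ and $\gamma\in\mathcal H$ satisfy $Z\gamma=Z\beta$ and $\Omega_0(\gamma)<\Omega_0(\beta)$. Let $a_1\ge\dots\ge a_p$ be the block norms of $\Delta=\gamma-\beta$, and let $M=a_1+\dots+a_s>0$. The triangle inequality gives $\sum_{j>s+1}a_j<M+a_{s+1}$. Since $a_{s+1}\le M/s$ and $s\ge2$,

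$$
\sum_{j>s}a_j+a_p\le M+3a_{s+1}\le3M .
$$

Thus (1), applied to the $s$ largest blocks, contradicts $Z\Delta=0$.

*Upper bounds.* Fix a reference $r$ and $\beta\in\mathcal H_s$ with support $S$. We construct $\beta^+,\beta^-\in\mathcal H_{s+1}$ with two properties: $\beta^+_r=-\beta^-_r\ne0$, and $\beta_j^\pm$ are positive multiples of $\beta_j$ for $j\in S\setminus\{r\}$. Blocks not mentioned below are copied from $\beta$.

- If $r\in S$, choose $l\notin S$. Put $\beta^+=\beta$, $\beta^-_r=-\beta_r$ and $\beta^-_l=2\beta_r$.
- If $r\notin S$ and $S\ne\emptyset$, choose $l\in S$. Put $\beta_r^\pm=\pm\beta_l/2$ and $\beta_l^\pm=(1\mp\frac12)\beta_l$.
- If $S=\emptyset$, take any $\beta^+\in\mathcal H_2$ with $\beta_r^+\ne0$, and put $\beta^-=-\beta^+$.

By Assumption 1, both vectors are $0$-minimal. Take any $u^\pm\in F_0(X\beta^\pm)$ with centers $c^\pm$, and put $u=(u^++u^-)/2$ and $c=(c^++c^-)/2$. The pair $(u,c)$ satisfies (4). By (5), $v_r(u)=c$ and $v_j(u)-c=\beta_j/\|\beta_j\|$ for $j\in S\setminus\{r\}$. Hence $u\in K_r$. Applying (5) again shows that $\beta$ is $r$-minimal and that

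$$
\tfrac12F_0(X\beta^+)+\tfrac12F_0(X\beta^-)\subset F_r(X\beta).
$$

Lemmas 1 and 2(a) now give $R_r(s,\lambda)\le R_0(s+1,\lambda)$. Taking infima gives $R_r(s)\le R_0(s+1)$.

*Lower bounds.* Let $\beta\in\mathcal H_s$ have $\beta_r=0$. We have just shown that it is $r$-minimal, so $f_r(X\beta)=\Omega_0(\beta)=f_0(X\beta)$. Since $K_r\subset K_0$, it follows that $F_r(X\beta)\subset F_0(X\beta)$.

For $|S|=s$, let $\rho_S(\lambda)$ be the supremum of $D_\lambda(F_0(X\beta))$ over $\beta\in\mathcal H$ supported in $S$. Then

$$
R_0(s,\lambda)=\max_S\rho_S(\lambda)^2,\qquad R_r(s,\lambda)\ge\rho_S(\lambda)^2\quad\text{for }r\notin S .
$$

A maximizing $S$ proves the assertions for fixed $\lambda$.

By Lemma 2(b), the finitely many sets $I_S=\{\lambda\ge0:\rho_S(\lambda)^2<R_0(s)\}$ are intervals. They have no common point. By Helly's theorem on the line, $I_S\cap I_{S'}=\emptyset$ for some $S,S'$. Every $r\notin S\cup S'$ then has $R_r(s,\lambda)\ge R_0(s)$ for all $\lambda$. ∎

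### A.3 Proof of Theorem 2

*Part (i).* Subtract $X_r$ from all columns, so that $X_r=0$ and $v_r\equiv0$. Then

$$
K_r=\{u\in V:\max_j|v_j(u)|\le1\},\qquad K_0=\{u\in V:\max_jv_j(u)-\min_jv_j(u)\le2\}.
$$

Both sets are polytopes, and $K_0\subset2K_r$.

We claim that for every $\mu\in X\mathcal H_s$ there are $\mu^\pm\in X\mathcal H_{s+2}$, $t\in[0,1]$ and $\theta\in[1,2]$ such that

$$
tF_0(\mu^+)+(1-t)F_0(\mu^-)\subset\theta F_r(\mu). \tag{8}
$$

Given the claim, Lemmas 1 and 2 yield

$$
D_{2\lambda}(F_r(\mu))\le\frac2\theta D_{\theta\lambda}(F_r(\mu))=\frac2\theta D_\lambda(\theta F_r(\mu))\le2R_0(s+2,\lambda)^{1/2},
$$

which proves (i).

For $\mu=0$, (8) holds with $\mu^\pm=0$ and $\theta=2$. For $\mu\ne0$, take an $r$-minimal $\gamma$ with $X\gamma=\mu$. This vector need not be sparse. The claim is invariant under $\mu\mapsto-\mu$, so we may assume $\gamma_r\le0$. Put

$$
I=\{j\ne r:\gamma_j>0\},\qquad J=\{j\ne r:\gamma_j<0\}.
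$$

Since $\gamma$ is nonzero and sums to zero, $I$ is nonempty, and $\gamma_r<0$ if $J$ is empty. By (5),

$$
F_r(\mu)=\{u\in K_r:\ v_j(u)=1\text{ on }I,\ v_j(u)=-1\text{ on }J\}. \tag{9}
$$

Fix $u^0\in F_r(\mu)$. Let $l$ minimize $v_j(u^0)$ over all $j$, choosing $l\in J$ when $J\ne\emptyset$. Then $v_l(u^0)\in[-1,0]$, so $l\notin I$.

Obtain $\gamma'$ from $\gamma$ by subtracting $\gamma_r$ at position $r$ and adding it at position $l$. If $l=r$, this leaves $\gamma$ unchanged. In every case $\gamma'\in\mathcal H$ is positive exactly on $I$ and negative exactly on $J\cup\{l\}$, and

$$
\mu':=X\gamma'=\mu+\gamma_rX_l .
$$

Let $u^1=2u^0/\{1-v_l(u^0)\}$. The numbers $v_j(u^1)$ have range two, with the maximum attained on $I$ and the minimum on $J\cup\{l\}$. By (5), $\gamma'$ is $0$-minimal, and $G=F_0(\mu')$ is the set of $u\in V$ satisfying

$$
v_j=v_l+2\ \text{ on }I,\qquad v_j=v_l\ \text{ on }J,\qquad v_l\le v_j\le v_l+2\ \text{ for all }j. \tag{10}
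$$

In particular, $u^1\in G$. The number $h=v_l(u^1)$ lies in $[-1,0]$, and it equals $-1$ if $J\ne\emptyset$.

Let $h^+$ and $h^-$ be the maximum and minimum of $v_l$ on $G$. Put $\mu^\pm=\mu'\pm\delta X_l$. Because $K_0$ has finitely many vertices, for sufficiently small $\delta>0$ we have

$$
F_0(\mu^\pm)=\{u\in G:v_l(u)=h^\pm\}.
$$

Each $\mu^\pm$ differs from $\mu$ by a multiple of $X_l-X_r$, so it belongs to $X\mathcal H_{s+2}$.

Choose $t\in[0,1]$ with $th^++(1-t)h^-=h$, and put $\theta=h+2\in[1,2]$. Every $u$ in the left side of (8) lies in $G$ and has $v_l(u)=h$. By (10), $v_j(u)=\theta$ on $I$, and every $v_j(u)$ lies in $[h,\theta]\subset[-\theta,\theta]$. If $J\ne\emptyset$, then $v_j(u)=-1=-\theta$ on $J$. By (9), $u/\theta\in F_r(\mu)$, which proves (8).

*Part (ii).* Here $V=\mathbb R^n$ and $K_0=[-1,1]^n$. Every $\mu\in X\mathcal H_{s+2}$ has at most $s+2$ nonzero coordinates. Lemma 3, with $T=\operatorname{supp}\mu$ and $b=1$, gives

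$$
R_0(s+2)\le\{2+o(1)\}(s+2)\tau^2\log n .
$$

By symmetry it suffices to consider $r=1$, for which

$$
K_1=\{u:|u_1|+|u_j|\le1\text{ for }j=1,\dots,n\}.
$$

We use two signals. For $\mu=X_1-X_{n+1}$, every $u\in F_1(\mu)$ has $u_1=1/2$ and $|u_j|\le1/2$. For a zero-sum coefficient vector with support exactly $\{2,\dots,s+1\}$, every $u\in F_1(\mu)$ has $u_j=\operatorname{sign}\mu_j$ on that support. Lemma 1 therefore gives

$$
R_1(s,\lambda)\ge\max\big\{(n-1)\,\mathbb E(|\xi_1|-\lambda/2)_+^2,\ s\lambda^2\big\}.
$$

Fix $\alpha\in(0,1)$, and put $x_n=\sqrt{2(1-\alpha)\log n}$. If $\lambda\le2\tau x_n$, the first term is at least

$$
(n-1)\tau^2\,\mathbb P\{|\xi_1|>\tau(x_n+1)\}=\tau^2n^{\alpha-o(1)} .
$$

Otherwise the second term is at least $8(1-\alpha)s\tau^2\log n$. Hence $R_1(s)\ge8(1-\alpha)s\tau^2\log n$ for large $n$. Letting $\alpha\downarrow0$ proves (ii). ∎

### A.4 Proof of Theorem 3

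We use the real inner product $\operatorname{Re}(z\bar w)$ on $\mathbb C$. Each $B_a$ is self-adjoint, so $v_{ja}(u)=B_au_j$. For fixed $j$, these three points form an equilateral triangle with centroid $\frac45u_j$ and circumradius $|u_j|$.

The map $(B_0-B_1)z=(1-\omega)\bar z$ is invertible, so $V=\mathbb C^m$. Also,

$$
\frac13\sum_a|B_az-c|^2=|\tfrac45z-c|^2+|z|^2 .
$$

Consequently $|u_j|\le1$ for every $u$ in any of the dual balls.

*The constrained estimator.* Let $\mu\ne0$, and let $u\in F_0(\mu)$ have center $c$. We show that

$$
|c|\le0.928. \tag{11}
$$

Take a $0$-minimal $\gamma$ with $X\gamma=\mu$. Its blocks sum to zero, so some nonzero block has $\langle\gamma_{ja},c\rangle\ge0$. Put $w=\gamma_{ja}/|\gamma_{ja}|$. By (4) and (5), the $j$th triangle lies in the unit disc about $c$ and has $c+w$ as a vertex. Write $g$ for its centroid and $\varrho$ for its circumradius, so that $|g|=\frac45\varrho$.

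Rotate this picture about the origin so that $w=1$. Then $\operatorname{Re}c\ge0$. We have $\varrho>0$, since otherwise $c+1=g=0$. Write $g=c+1-\varrho e^{\mathrm i\phi}$. The other two vertices are

$$
c+1-\sqrt3\,\varrho\,e^{\mathrm i(\phi\pm\pi/6)} .
$$

They lie in the disc only if $\sqrt3\varrho\le2\cos(\phi\pm\pi/6)=\sqrt3\cos\phi\mp\sin\phi$ for both signs. With $t=|\sin\phi|$, this gives $\varrho\le1-t/\sqrt3$.

It follows that $\operatorname{Re}g\ge\operatorname{Re}c\ge0$, while $\operatorname{Im}g=\operatorname{Im}c-\varrho\sin\phi$. Thus $|c-\mathrm i\varrho\sin\phi|\le|g|$, and

$$
|c|\le\varrho\big(\tfrac45+t\big)\le\frac{(\sqrt3-t)(\frac45+t)}{\sqrt3}\le\frac{(\sqrt3+\frac45)^2}{4\sqrt3}=0.9253\ldots
$$

This proves (11). For $\mu=0$, take $u=0$ and $c=0$.

If $|z|\le1/25$, then $|B_az|\le\frac95|z|\le0.072$, and so $|B_az-c|\le1$. We may therefore replace the coordinates of $u$ outside $T=\operatorname{supp}\mu$ by arbitrary numbers of modulus at most $1/25$ without leaving $F_0(\mu)$. For $\mu\in X\mathcal H_s$ we have $|T|\le s$. Lemmas 1 and 3, with $b=1/25$, give (2).

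*The references.* With indices taken modulo three, $B_{a+a'}(\omega^{-a}z)=\omega^{-a}B_{a'}z$. A common rotation of the coefficients and the response coordinates thus permutes the labels $a$ cyclically. The labels $j$ are also interchangeable, so it suffices to treat $r=(1,0)$.

Choose $z$ with $(1-\omega)\bar z=\sqrt3A$, so that $|z|=A$. Let the nonzero blocks of $\beta^*$ be $\beta^*_{10}=z$ and $\beta^*_{11}=-z$. Then $\mu=(\sqrt3A,0,\dots,0)$. Fix any $\lambda$, and take $\widehat u$ as in (6).

Suppose first that $\operatorname{Re}\widehat u_1\ge5/9$. The center $B_0\widehat u_1$ has real part $\frac95\operatorname{Re}\widehat u_1\ge1$, so the unit disc about it lies in the closed right half-plane. This disc contains every centroid $\frac45\widehat u_j$. Hence $\operatorname{Re}\widehat u_j\ge0$ and $\operatorname{Re}d_j\le\operatorname{Re}\xi_j$ for all $j$, which gives

$$
\|d\|^2\ge\sum_{j=1}^m\min(\operatorname{Re}\xi_j,0)^2 .
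$$

Suppose instead that $\operatorname{Re}\widehat u_1<5/9$. The vector $u^\circ=(1,\dots,1)/\sqrt3$ lies in $K_r$, because all its triangles coincide and have side one. Since $\widehat u$ maximizes $\langle\cdot,\mu+d\rangle$ over $K_r$,

$$
0\le\langle\widehat u-u^\circ,\mu+d\rangle\le-\Big(1-\frac{5\sqrt3}9\Big)A+2\sqrt m\,\|d\| .
$$

As $1-5\sqrt3/9>1/27$, we obtain $\|d\|\ge A/(54\sqrt m)$. The two cases together prove (7).

Finally, appending zero columns to all blocks changes neither $V$, nor the norms $f_r$, nor the sets $X\mathcal H_s$. The conclusions therefore extend to larger $k$. ∎

### A.5 Proof of Theorem 4

Use the coordinates given by $q_0,\dots,q_m$. Then $V=\{u:\sum_{j\ge1}u_j=0\}$ has dimension $m$, and the inner products of $u$ with the columns are $u_j\pm u_0$.

*The references.* By symmetry, take the reference column to be $q_1-q_0$. For $u\in\mathbb R^{m+1}$, we have $P_Vu\in K_r$ exactly when

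$$
|u_j-u_1+u_0|+|u_0|\le1,\qquad j=1,\dots,m .
$$

Let $\mu\in X\mathcal H_s$ and $u\in F_r(\mu)$. Add a constant to $u_1,\dots,u_m$ so that $u_1=u_0$. This leaves $P_Vu$ unchanged. The inequalities now read $|u_j|+|u_0|\le1$, and the case $j=1$ gives $|u_0|\le1/2$.

Let $T=\{0,1\}\cup\operatorname{supp}\mu$, so that $|T|\le s+2$. Replacing the coordinates outside $T$ by arbitrary numbers in $[-1/2,1/2]$ preserves both the inequalities and $\langle u,\mu\rangle$. Lemmas 1 and 3, with $b=1/2$, give (2).

*The constrained estimator.* Put $w(u)=\frac12(\max_{j\ge1}u_j-\min_{j\ge1}u_j)$. Then $K_0=\{u\in V:|u_0|+w(u)\le1\}$, and for $\nu\in V$,

$$
\langle u,\nu\rangle\le|u_0||\nu_0|+w(u)\sum_{j\ge1}|\nu_j| .
$$

Hence $F_0(\nu)=\{\operatorname{sign}(\nu_0)q_0\}$ whenever $\sum_{j\ge1}|\nu_j|<|\nu_0|$.

Give the columns $q_1\pm q_0$ the coefficients $\pm A$, so that $\mu=2Aq_0$. The set $F_0(\mu)$ is a single point. Lemmas 1 and 2(c) give $R_0(2,\lambda)\ge m\tau^2$, with equality at $\lambda=0$.

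It remains to prove (7). If $\sum_{j\ge1}|\widehat\mu_j|<|\widehat\mu_0|$, then (6) gives $d_j=\xi_j$ for $j\ge1$. In that case $\|d\|^2\ge\sum_{j\ge1}\xi_j^2$, and the right side is distributed as $\tau^2\chi^2_{m-1}$. Otherwise,

$$
2A\le|d_0|+|\widehat\mu_0|\le\sum_{j=0}^m|d_j|\le\sqrt{m+1}\,\|d\| .
$$

This proves (7). The extension to larger $k$ is as in Section A.4. ∎

### A.6 Proof of Theorem 5

*Part (i).* For $\Delta\in\mathcal H$ we have $\Delta_p^2\le m\sum_{j\le m}\Delta_j^2$. Thus $\|X\Delta\|^2\ge\|\Delta\|^2/p$, which gives (1). Here $V=\mathbb R^m$ and $K_p=[-1,1]^m$, so Lemmas 1 and 3 give (2) for reference $p$.

For the constrained estimator, take $\beta_1^*=A$ and $\beta_p^*=-A$. If $\sum_j\widehat\mu_j\le0$, then $\sum_jd_j\le-A$, and $\|d\|^2\ge A^2/m$.

Otherwise, the unique coefficient vector representing $\widehat\mu$ has a negative $p$th entry. Since $v_p\equiv0$, (5) shows that the center of $\widehat u$ is $1$. By (4), $\widehat u_j\ge0$ for all $j$. Then (6) gives $\|d\|^2\ge\sum_j\min(\xi_j,0)^2$. This proves (7).

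*Part (ii), lower bound.* We may take $X_p=0$. Wendel (1962) proved that $N$ independent standard normal vectors in $\mathbb R^n$ lie in a common closed half-space through the origin with probability $\mathbb P\{\mathrm{Bin}(N-1,\frac12)\le n-1\}$. For $N=p-1\ge3n-1$, Hoeffding's inequality bounds this probability by $e^{-n/6}$. Outside that event, $V=\mathbb R^n$ and

$$
\min_jv_j(u)<0=v_p(u)<\max_jv_j(u)\qquad\text{for all }u\ne0 .
$$

Let $\mu=X_1-X_p$, and let $\gamma$ be $0$-minimal with $X\gamma=\mu$. Any $u\in F_0(\mu)$ is nonzero, so its center satisfies $|v_p(u)-c|<1$. By (5), $\gamma_p=0$, and hence $\sum_{j<p}\gamma_j=0$. The linear relation

$$
\sum_{j<p}\gamma_jX_j-X_1=0
$$

is then nontrivial, since its coefficients sum to $-1$.

Almost surely, any $n$ of the columns $X_1,\dots,X_{p-1}$ are linearly independent. The relation therefore involves at least $n+1$ columns, and $\gamma_j\ne0$ for at least $n$ indices $j<p$. For these indices, (5) gives $v_j(u)=c+\operatorname{sign}\gamma_j$. These equations determine $u$ as an affine function of the scalar $c$, so $F_0(\mu)$ lies in a line. Lemmas 1 and 2(c) give $R_0(2)\ge(n-1)\tau^2$.

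*Part (ii), upper bound.* This is the standard lasso argument. Let $\widetilde X=[X_1,\dots,X_{p-1}]$. By Theorem 1 of Raskutti et al. (2010), with probability at least $1-C'e^{-c'n}$ for absolute constants $c',C'>0$,

$$
\|\widetilde Xh\|\ge\tfrac14\|h\|-9\sqrt{(\log p)/n}\,\|h\|_1\qquad\text{for all }h\in\mathbb R^{p-1}.
$$

For small enough $c_0$, this gives $\|\widetilde Xh\|\ge\|h\|/8$ whenever $\|h\|_1\le4\sqrt s\,\|h\|$. Also, $\max_j\|X_j\|\le2$ with probability at least $1-pe^{-n/2}\ge1-e^{-n/4}$. Fix a design with both properties.

Take $\lambda=8\tau\sqrt{\log p}$ and $\beta^*\in\mathcal H_s$. Let $h$ consist of the first $p-1$ entries of $\widehat\beta^{(p)}-\beta^*$, so that $d=\widetilde Xh$. With probability at least $1-2/p\ge1/2$, we have $\|\widetilde X^{\rm T}\xi\|_\infty\le\lambda/2$. On that event, comparing the objective at $\widehat\beta^{(p)}$ and at $\beta^*$ gives

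$$
\|d\|^2+\lambda\|h\|_1\le4\lambda\sqrt s\,\|h\| .
$$

Hence $\|h\|\le8\|d\|$ and $\|d\|\le32\lambda\sqrt s$.

Proximal maps are nonexpansive, so $\|d\|$ is a $1$-Lipschitz function of $\xi$. By the Gaussian Poincaré inequality its variance is at most $\tau^2$, and its mean therefore exceeds any median by at most $\tau$. Consequently,

$$
\mathbb E\|d\|^2\le(32\lambda\sqrt s+\tau)^2+\tau^2\le C_0\,\frac{\sigma^2s\log p}{n}. \qquad ∎
$$
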